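# Obtaining Independent Validation Data From a Single Noisy Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Having to train and validate on the same noisy observation is a basic obstacle in self-supervised learning and in inference after model selection. We consider one observation of a signal under additive noise of known distribution. We ask when it can be randomised into $K$ exactly independent noisy copies, the first of which is almost as accurate as the original. Such constructions have been available for only a few noise distributions, chiefly the Gaussian. We prove that they exist, in any dimension, if and only if the noise satisfies a condition that we call SPLIT: its integer part has finite Rényi entropy of order $1/K$ and its Fourier transform has no zeros. We then determine the cost for univariate noise. If the training copy has excess variance $\delta$, the smallest validation variance is of order $1/\delta$ for Gaussian noise and at least of order $1/\delta^2$ for all other noise. For infinitely divisible noise with six moments, we find the exact constant.

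## 1 Introduction

Many learning procedures need two independent looks at the same signal, one for fitting and one for evaluation. Often there is only a single observation $X=\theta+E$. If the noise $E$ is centred Gaussian with known covariance, we can draw an independent copy $E'$ of it and set
$$Y_1=X+\rho E',\qquad Y_2=X-E'/\rho. \tag{1}$$
These are independent noisy observations of $\theta$, and $Y_1$ tends to $X$ as $\rho\to0$. Independent validation data are thus available at an arbitrarily small cost to the training data. We ask which known noise distributions have this property, and we make two contributions. First, we prove a necessary and sufficient condition, called Summable Probabilities and Locally Invertible Transform (SPLIT). Second, we find the optimal trade-off between the variances of the two copies as the training copy approaches $X$.

Earlier work consists of exact constructions for special families and approximate constructions for general noise. The Gaussian rule (1) underlies randomised selective inference (Tian and Taylor, 2018; Rasines and Young, 2023), data fission (Leiner et al., 2025) and the coupled bootstrap (Oliveira et al., 2024). It also allows Noise2Noise training (Lehtinen et al., 2018) from single images (Pang et al., 2021). Data thinning (Neufeld et al., 2024; Dharamshi et al., 2025) extends the rule by using sufficiency, and requires that the independent parts reconstruct $X$. Its location families are the Gaussian, the shifted exponential and, after taking logarithms, the gamma. We instead require that the first part alone approximates $X$. This admits, for example, Laplace, logistic and discrete Gaussian noise.

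For general additive noise, Monroy et al. (2025) match low-order moments of the injected noise, which yields an approximate training loss; see also Tachella and Davies (2026). Lou et al. (2024) transform Laplace, Erlang and uniform location models into other models by means of signed kernels. Their reductions are exact when the kernel happens to be nonnegative. The restriction to special families remains a limitation of data thinning (Neufeld et al., 2026). It also limits tests (Xi et al., 2025) and generative models (Kruse et al., 2026) built from a single measurement. To our knowledge, no criterion for general noise has been given.

Like Lou et al. (2024), we start from a signed solution of a deconvolution problem. We then design the distributions of the copies so that this solution is nonnegative. The proof combines a version of Wiener's lemma for exponents below one, which goes back to Żelazko (1960), with the geometric series construction of weights due to Rubio de Francia (1984). We prove the versions that we need.

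Section 2 defines splits of an observation. Section 3 introduces SPLIT and states the two characterisations (Theorems 4 and 5). Section 4 gives the variance trade-off (Theorem 8). Section 5 applies the results to validation, and Section 6 discusses their scope. Proofs are in the appendices.

**Notation.** We write $\langle x\rangle=1+|x|$, so that $\langle x+y\rangle\le\langle x\rangle\langle y\rangle$. For $n\in\mathbb Z^d$, let $C_n=n+[0,1)^d$. The Fourier transform of a finite measure is $\hat\mu(t)=\int e^{it\cdot x}\mu(dx)$, and we identify densities with measures. The point mass at $x$ is $\Delta_x$. The positive part, negative part and variation of a signed measure are $\mu^+$, $\mu^-$ and $|\mu|$.

## 2 Splits in the Additive Noise Model

**Setting 1.** We observe $X=\theta+E$, where $\theta\in\mathbb R^d$ is unknown. The noise $E$ has a known distribution $P$ with Fourier transform $\varphi=\hat P$. We fix an integer $K\ge2$ and a real number $m\ge0$.

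We do not assume that $P$ has a density or independent coordinates.

**Definition 1 (split).** A $(K,m)$-split is a Markov kernel that maps $X$ to $(Y_1,\dots,Y_K)$, does not depend on $\theta$, and has the following property. There are distributions $Q_1,\dots,Q_K$ on $\mathbb R^d$ with finite $m$-th moments such that, for every $\theta$,
$$(Y_1-\theta,\dots,Y_K-\theta)\sim Q_1\otimes\dots\otimes Q_K.$$

We write $E_i=Y_i-\theta$ and call $Y_1$ the training copy. For $m=0$, there is no moment requirement. As is classical for translation experiments (Boll, 1955; Torgersen, 1972), it suffices to consider kernels that add noise.

**Lemma 2 (additive form).** *Distributions $Q_1,\dots,Q_K$ arise from a split if and only if there is a random vector $N=(N_1,\dots,N_K)$, independent of $E$, such that $(E+N_1,\dots,E+N_K)\sim Q_1\otimes\dots\otimes Q_K$.*

Appendix A contains a short proof. From now on we take $Y_i=X+N_i$. If $\psi$ denotes the characteristic function of $N$, the requirement becomes
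$$\prod_{i=1}^K\hat Q_i(t_i)=\varphi(t_1+\dots+t_K)\,\psi(t_1,\dots,t_K). \tag{2}$$
The next definition captures the limit $\rho\to0$ in (1).

**Definition 3 (nearly lossless splits).** The noise admits nearly lossless $(K,m)$-splits if there is a sequence of $(K,m)$-splits along which $Q_1$ converges weakly to $P$.

## 3 Existence of Splits

We first ask when any split exists, and then when the training copy can be made accurate. Only the tails of the noise matter for the first question. The second also involves its Fourier transform.

### 3.1 Independent Copies

Define
$$S_{K,m}(P)=\sum_{n\in\mathbb Z^d}\langle n\rangle^m\,P(C_n)^{1/K}.$$
For $m=0$, this sum is finite exactly when the integer part of $E$ has finite Rényi entropy of order $1/K$.

**Theorem 4 (existence of a split).** *In Setting 1, a $(K,m)$-split exists if and only if $S_{K,m}(P)<\infty$.*

We prove necessity in Appendix B and sufficiency in Appendix C. The exponent arises because an outlier in $E$ moves all $K$ copies together. Independent copies can account for this only if each has much heavier tails than $E$.

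For example, univariate Student noise with $f$ degrees of freedom has a $(K,m)$-split exactly when $f>K(m+1)-1$. A Cauchy observation therefore cannot be split into two independent copies, however noisy we allow them to be. Every Student distribution with $f>1$ can.

### 3.2 Nearly Lossless Training Copies

The following condition answers our main question.

**Assumption 1 (SPLIT).** In Setting 1, the following hold.

1. (summable probabilities) $S_{K,m}(P)<\infty$.
2. (locally invertible transform) $\varphi(t)\ne0$ for all $t\in\mathbb R^d$.

**Theorem 5 (existence of nearly lossless splits).** *The noise admits nearly lossless $(K,m)$-splits if and only if SPLIT holds. In that case they can be chosen so that $N_1\to0$ in probability and, if $m>0$, $\mathbb E|N_1|^m\to0$.*

The proof is also in Appendices B and C. It gives a formula for the density of $N$, which lies between $1/2$ and $3/2$ times a product density. Given evaluations of this formula, rejection sampling draws $N$ exactly, with acceptance probability $2/3$.

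SPLIT is easy to check for many noise models.

**Proposition 6 (sufficient conditions for SPLIT).** *Part 1 of SPLIT holds if $\mathbb E|E|^p<\infty$ for some $p>Km+d(K-1)$. Part 2 holds if $P$ is infinitely divisible.*

This covers Gaussian, Laplace, logistic, gamma and Poisson noise, and their convolutions, for all $K$ and $m$. Student distributions are infinitely divisible (Grosswald, 1976), so for them Theorems 4 and 5 have the same threshold. The centred discrete Gaussian satisfies SPLIT because its Fourier transform is positive by Poisson summation.

When the Fourier transform has a zero, every copy must contain a fixed amount of extra noise.

**Proposition 7 (a zero forces extra noise).** *Let $z$ be a zero of $\varphi$ of smallest norm. In every split, the characteristic function of each $N_i$ vanishes at $z$. Consequently, $\mathbb E|N_i-c|^2\ge2/|z|^2$ for all $c\in\mathbb R^d$.*

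Both propositions are proved in Appendix B. For instance, uniform noise on $[-1/2,1/2]$ can be split into any number of copies. Since $|z|=2\pi$, the variance of each copy exceeds that of $X$ by more than 60 percent.

## 4 The Cost of a Validation Copy

In this section, $d=1$, $K=2$ and $E$ has variance $\sigma^2\in(0,\infty)$. For a budget $\delta>0$, the smallest validation variance is
$$V(\delta)=\inf\{\operatorname{Var}(E_2):\ \text{splits with }\operatorname{Var}(E_1)\le\sigma^2+\delta\},$$
where $\inf\emptyset=\infty$. To state the sharp result, we consider noise with a representation
$$\log\varphi(s)=i\mu s-\frac{\sigma_0^2s^2}{2}+\int(e^{isy}-1-isy)\,\nu(dy),\qquad\int(y^2+y^6)\,|\nu|(dy)<\infty. \tag{3}$$
Every infinitely divisible distribution with a finite sixth moment has this form with $\nu\ge0$ (Sato, 1999, Theorems 8.1 and 25.3). We also allow $\nu$ to be signed, as for quasi-infinitely divisible distributions (Lindner et al., 2018). This includes the centred discrete Gaussian, for which (3) is the Fourier series of $\log\varphi$.

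Let $M(dy)=y^3\nu(dy)$, and write $M_+$ and $M_-$ for the total masses of $M^+$ and $M^-$.

**Theorem 8 (optimal validation variance).**

1. *If $E$ is Gaussian, then $V(\delta)=\sigma^2+\sigma^4/\delta$.*
2. *If $E$ is not Gaussian, then $\liminf_{\delta\to0}\delta^2V(\delta)>0$.*
3. *If (3) holds, then*
$$\lim_{\delta\to0}\delta^2V(\delta)=\big(M_+^{2/3}+M_-^{2/3}\big)^3.$$

The first part records the optimality of the known rule (1). The second shows that no other noise distribution attains its rate. We prove the lower bounds in Appendix D and give the matching construction in Appendix E.

To leading order, the optimal construction adds a rare jump to the training copy. Its validation noise is close to a wide asymmetric Laplace distribution. Independence is exact for each $\delta$ in the construction, and only the variance calculation is asymptotic. The table collects examples, with scale parameters set to one for Laplace, logistic and gamma noise.

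| Noise | Two copies exist | Nearly lossless | $V(\delta)$ as $\delta\to0$ |
|---|---|---|---|
| Gaussian | yes | yes | $\sim\sigma^4/\delta$ |
| Laplace | yes | yes | $\sim32/\delta^2$ |
| Logistic | yes | yes | $\sim32\,\zeta(3)^2/\delta^2$ |
| Gamma with shape $\alpha$ | yes | yes | $\sim4\alpha^2/\delta^2$ |
| Uniform | yes | no | $\infty$ for small $\delta$ |
| Cauchy | no | no | not defined |

The three non-Gaussian constants follow from the Lévy densities $e^{-|y|}/|y|$, $\sum_{j\ge1}e^{-j|y|}/|y|$ and $\alpha e^{-y}\mathbf 1_{y>0}/y$.

## 5 Application

A nearly lossless split lets us validate any learning algorithm while barely changing the distribution of its input.

**Corollary 9 (validation of arbitrary algorithms).** *Assume that SPLIT holds with $K=m=2$ and that $P$ has a density. For every $\varepsilon>0$, there is a split such that the following hold for all $\theta$.*

1. *The distributions of $Y_1$ and $X$ differ by at most $\varepsilon$ in total variation.*
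2. *For every measurable $f:\mathbb R^d\to\mathbb R^d$,*
$$\mathbb E\big[|f(Y_1)-Y_2|^2\mid Y_1\big]=|f(Y_1)-\theta|^2+\mathbb E|E_2|^2.$$
3. *Fix $\alpha\in(0,1)$. For $v\ne0$, let $c(v)$ be the $(1-\alpha)$-quantile of $|v\cdot E_2|$. For every measurable choice $v=v(Y_1)\ne0$, the interval $v\cdot Y_2\pm c(v)$ contains $v\cdot\theta$ with conditional probability exactly $1-\alpha$ given $Y_1$.*

The proof is at the end of Appendix C. By the first part, any algorithm behaves almost identically on $Y_1$ and on $X$, even if it is discontinuous. The second gives an unbiased estimate of the error of the fitted denoiser. The third gives exact inference after selection, without a description of the selection rule. If $\theta$ is random and independent of $E$, these statements hold conditionally on $\theta$.

If the noise has independent coordinates, we can split each coordinate separately. The variances in Theorem 8 are then attainable in every coordinate, whatever the dimension.

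## 6 Discussion

We have characterised the known additive noise distributions that allow independent copies, and those that allow an almost unchanged training copy. For univariate noise of the form (3), we have also found the exact asymptotic cost.

**Independence and Unbiasedness.** Training with squared loss needs only $\mathbb E[Y_2\mid Y_1]=\theta$, a fact used by Moran et al. (2020). This weaker property is cheaper. For infinitely divisible noise with finite variance, take an independent $L$ with characteristic function $\varphi^\rho$, and set $Y_1=X+L$ and $Y_2=X-L/\rho$. Differentiating characteristic functions gives $\mathbb E[(E-L/\rho)e^{is(E+L)}]=0$ for all $s$. Conditional unbiasedness therefore holds with the Gaussian variances. The extra factor $1/\delta$ in Theorem 8 is the price of independence, on which the exact intervals in Corollary 9 rely.

**Extensions.** Our lower bounds use that a split works for every $\theta\in\mathbb R^d$. Bounded parameter sets may allow more. We do not treat signal-dependent or estimated noise distributions. We have also not determined the order of $V(\delta)$ for noise that satisfies SPLIT but not (3).

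## Appendix A. Every Split Has an Additive Form

**Proof of Lemma 2.** Given $N$, the rule $Y_i=X+N_i$ is a split.

Conversely, take any split and let $\theta$ be uniform on $[-R,R]^d$, independently of $E$. Put $N=(Y_i-X)_{i\le K}$. Let $\pi_R$ be the distribution that $N$ would have if $X$ itself were uniform on this cube.

Given $E=e$, the variable $X$ is uniform on the cube shifted by $e$. The total variation distance between the two uniform distributions tends to zero as $R\to\infty$. By dominated convergence, so does the distance between the distribution of $(E,N)$ and $P\otimes\pi_R$.

The vector $(E+N_i)_{i\le K}$ has distribution $\bigotimes_iQ_i$ for every $R$. Hence, if $N^R\sim\pi_R$ is independent of $E$, then $(E+N_i^R)_{i\le K}$ converges in distribution to $\bigotimes_iQ_i$. The sequence $(N^R)_{R\in\mathbb N}$ is a difference of tight sequences and is therefore tight. Any weak limit point has the required property. ∎

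## Appendix B. Necessary Conditions

**Proof of necessity in Theorem 4.** Choose a centred ball $B$ such that $c=\mathbb P(N_1,\dots,N_K\in B)>0$. Independence of $E$ and $N$, and independence of the $E_i$, give
$$c\,P(C_n)\le\mathbb P(E_i\in C_n+B\text{ for all }i)=\prod_iQ_i(C_n+B).$$
By the inequality of arithmetic and geometric means,
$$c^{1/K}S_{K,m}(P)\le\frac1K\sum_i\sum_n\langle n\rangle^mQ_i(C_n+B).$$
Each point $x$ lies in a bounded number of the sets $C_n+B$, and for these $\langle n\rangle\le C\langle x\rangle$. The right-hand side is thus bounded by a constant times $\sum_i\mathbb E\langle E_i\rangle^m$, which is finite. ∎

**Proof of Proposition 7.** By symmetry, we may take $i=1$. Setting $t_1=z-t$, $t_2=t$ and all other arguments to zero in (2) gives
$$\hat Q_1(z-t)\,\hat Q_2(t)=0.$$
Since $\hat Q_2$ is nonzero near the origin, $\hat Q_1$ vanishes in a neighbourhood of $z$.

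Let $k$ be the distribution of $N_1$, so that $\hat Q_1=\varphi\hat k$. By minimality of $|z|$, we have $\varphi(uz)\ne0$ for $0\le u<1$. Hence $\hat k(uz)=0$ for $u<1$ close to one, and $\hat k(z)=0$ by continuity. Finally,
$$1=\mathbb E\big[1-\cos(z\cdot(N_1-c))\big]\le\tfrac12|z|^2\,\mathbb E|N_1-c|^2.\qquad∎$$

**Proof of necessity in Theorem 5.** Part 1 of SPLIT follows from Theorem 4. If $Q_1\to P$ weakly, then $\hat k=\hat Q_1/\varphi\to1$ near the origin. The inequality $1-\operatorname{Re}\hat k(2t)\le4(1-\operatorname{Re}\hat k(t))$ extends this convergence to every $t$. By Proposition 7, $\varphi$ has no zero. ∎

**Proof of Proposition 6.** By Hölder's inequality,
$$S_{K,m}(P)\le\Big(\sum_n\langle n\rangle^pP(C_n)\Big)^{1/K}\Big(\sum_n\langle n\rangle^{-(p-Km)/(K-1)}\Big)^{(K-1)/K}<\infty.$$
Infinitely divisible characteristic functions have no zeros (Sato, 1999, Lemma 7.5). ∎

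## Appendix C. Constructing Splits

### C.1 Two Building Blocks

Fix a nonzero, real Schwartz function $\xi$ whose Fourier transform is supported in the ball of radius $1/2$. For $r>d$, let $\kappa$ be the probability density proportional to $\xi^2*\langle\cdot\rangle^{-r}$. It has finite moments of all orders below $r-d$.

Put $\kappa_b(x)=b^d\kappa(bx)$. If $f$ is the convolution of $\kappa_b$ with any probability measure, then $f$ is positive and continuous, and
$$\hat f(t)=0\ \text{ for }|t|>b,\qquad f(x-y)\le\langle by\rangle^rf(x)\ \text{ for all }x,y. \tag{4}$$
The second property follows from $\langle x-y\rangle^{-r}\le\langle y\rangle^r\langle x\rangle^{-r}$.

For a nonnegative measure $H$ of mass less than one, define the probability measure
$$\operatorname{Geo}(H)=\big(1-H(\mathbb R^d)\big)\sum_{l\ge0}H^{*l}.$$
It satisfies
$$H*\operatorname{Geo}(H)\le\operatorname{Geo}(H). \tag{5}$$
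If $\int\langle x\rangle^mH(dx)\le h<1$, the terms with $l\ge1$ contribute at most $h/(1-h)$ to the integral of $\langle x\rangle^m$ under $\operatorname{Geo}(H)$.

### C.2 A Local Inverse of the Noise

For a function $f$ and a finite complex measure $\mu$, put
$$f^\#(n)=\sup_{C_n}|f|,\qquad\|f\|=\sum_n\langle n\rangle^mf^\#(n)^{1/K},\qquad S(\mu)=\sum_n\langle n\rangle^m|\mu|(C_n)^{1/K}.$$
The functional $\|\cdot\|$ is countably subadditive and finite on Schwartz functions. Moreover, $\|f\|^K$ bounds both the supremum and the $L_1$ norm of $f$, and $S(f)\le\|f\|$. We have
$$(\mu*f)^\#(n)\le\sum_j\sum_{e\in\{0,1\}^d}|\mu|(C_j)\,f^\#(n-j-e).$$
Subadditivity of $x\mapsto x^{1/K}$ then gives
$$\|\mu*f\|\le C_0\,S(\mu)\,\|f\|,\qquad C_0=2^d(1+\sqrt d)^m. \tag{6}$$

**Lemma 10 (Wiener's lemma).** *Assume that $S_{K,m}(P)<\infty$ and that $\varphi$ has no zeros in a closed centred ball $F$. There is a real continuous function $w$ with $\|w\|<\infty$ and $\hat w\varphi=1$ on $F$.*

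**Proof.** Fix $t_0\in F$ and let $\mu(dx)=e^{it_0\cdot x}P(dx)/\varphi(t_0)$. Then $\mu(\mathbb R^d)=1$ and $S(\mu)<\infty$.

For an integer $j\ge1$, a subscript $j$ denotes the image of a measure under $x\mapsto x/j$. This map sends $C_n$ into $C_{\lfloor n/j\rfloor}$, and $|\lfloor n/j\rfloor|\le|n|$. It therefore does not increase $S$.

Choose a Schwartz function $\chi$ with $\hat\chi=1$ on the unit ball, and let $R_j=\chi-\mu_j*\chi$. We claim that $\|R_j\|\to0$. Write $\mu=\mu'+\mu''$, where $\mu'$ is the restriction of $\mu$ to finitely many cells. Then
$$R_j=\big[\mu'(\mathbb R^d)\chi-\mu'_j*\chi\big]+\big[\mu''(\mathbb R^d)\chi-\mu''_j*\chi\big].$$
By the mean value theorem, the first bracket is $O(j^{-1}\langle x\rangle^{-L})$ for every $L$. It thus tends to zero in $\|\cdot\|$. By (6), the second bracket has size at most $(1+C_0)S(\mu'')\|\chi\|$, uniformly in $j$. Since $S(\mu'')$ can be made arbitrarily small, the claim follows.

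Fix $j$ with $C_0\|R_j\|<1$. By (6), the function $v=\sum_{l\ge0}R_j^{*l}*\chi$ satisfies $\|v\|<\infty$. For $|t|\le1$,
$$\hat v(t)=\frac1{1-\hat R_j(t)}=\frac{\varphi(t_0)}{\varphi(t_0+t/j)}.$$
Hence the Fourier transform of
$$w_{t_0}(x)=e^{-it_0\cdot x}\,j^{-d}\,v(x/j)/\varphi(t_0)$$
equals $1/\varphi$ near $t_0$. We also have $\|w_{t_0}\|<\infty$, because the dilation replaces each cell by $j^d$ cells of comparable weight.

Cover $F$ by finitely many such neighbourhoods, with local inverses $w_l$. Let $(\hat\pi_l)$ be a smooth, compactly supported partition of unity on $F$ subordinate to this cover. The continuous function $\sum_l\pi_l*w_l$ has finite $\|\cdot\|$ by (6), and its transform is $1/\varphi$ on $F$. Since $F=-F$ and $\varphi(-t)=\overline{\varphi(t)}$, its real part has the same properties. ∎

### C.3 A Nonnegative Deconvolution

In this subsection, we define $\kappa$ using $r=d+m+1$.

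**Lemma 11.** *Assume that $S_{K,m}(P)<\infty$ and that $\varphi$ has no zeros in the closed ball of radius $Kb$, where $b>0$. For every $h\in(0,1)$, there is a $(K,m)$-split in which all $Q_i$ have densities and $N_1\sim\kappa_b*\operatorname{Geo}(H)$ for some $H$ with $\int\langle x\rangle^mH(dx)\le h$.*

**Proof.** Take $w$ from Lemma 10 and put $u=|w|^{1/K}$. Then $u$ is bounded and $\sum_n\langle n\rangle^mu^\#(n)<\infty$.

*The training copy.* Both $u$ and $P$ have finite $m$-th moments. We can therefore choose $\beta\in(0,1)$ such that $H=\beta\,u*P$ satisfies $\int\langle x\rangle^mH(dx)\le h$. Set
$$k=\kappa_b*\operatorname{Geo}(H),\qquad q_1=P*k.$$
Taking Fourier transforms and using (5), respectively, we obtain
$$w*q_1=k,\qquad u*q_1\le k/\beta. \tag{7}$$

*The other copies.* Let $\gamma=\beta/4$. Choose a finite set $I\subset\mathbb Z^d$ with $\sum_{n\notin I}\langle n\rangle^mu^\#(n)\le\gamma/2$. For $0<\eta\le b$, define
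$$H'=\frac1\gamma\sum_{n\notin I}u^\#(n)\,\Delta_n,\qquad q=\kappa_\eta*\operatorname{Geo}(H').$$
We claim that, for small enough $\eta$,
$$u(y)^{K-1}\left|\prod_{i=2}^K\frac{q(x_i-y)}{q(x_i)}-1\right|\le2\gamma\qquad\text{for all }y,x_2,\dots,x_K. \tag{8}$$

First, let $y$ lie in the bounded set $\bigcup_{n\in I}C_n$. By (4), each ratio is between $\langle\eta y\rangle^{-r}$ and $\langle\eta y\rangle^r$. Since $u$ is bounded, (8) holds on this set for all small $\eta$.

Next, let $y\in C_n$ with $n\notin I$, and take $\eta$ so small that $(1+\eta\sqrt d)^r\le2$. Then $u(y)\le\gamma$. By (4) and (5),
$$u(y)q(x-y)\le2u^\#(n)q(x-n)\le2\gamma\,(H'*q)(x)\le2\gamma\,q(x).$$
The left-hand side of (8) is thus the distance between two numbers in $[0,(2\gamma)^{K-1}]$. This proves the claim.

*The injected noise.* Define
$$g(x_1,\dots,x_K)=\int w(y)\,q_1(x_1-y)\prod_{i=2}^Kq(x_i-y)\,dy.$$
By (7), (8) and $|w|=u\cdot u^{K-1}$,
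$$\Big|g(x)-k(x_1)\prod_{i\ge2}q(x_i)\Big|\le2\gamma\,(u*q_1)(x_1)\prod_{i\ge2}q(x_i)\le\tfrac12\,k(x_1)\prod_{i\ge2}q(x_i).$$
In particular, $g$ is positive. Its Fourier transform is
$$\hat g(t)=\hat w(t_1+\dots+t_K)\,\hat q_1(t_1)\prod_{i\ge2}\hat q(t_i).$$
By (4), the product $\hat q_1(t_1)\prod_{i\ge2}\hat q(t_i)$ vanishes unless all $|t_i|\le b$. In that case, $\hat w\varphi=1$ at $t_1+\dots+t_K$.

It follows that $g$ is a probability density and that (2) holds with $\psi=\hat g$, $Q_1=q_1$ and $Q_2=\dots=Q_K=q$. These distributions have finite $m$-th moments. Finally, $\hat g(t_1,0,\dots,0)=\hat k(t_1)$, so $N_1\sim k$. ∎

**Proof of sufficiency in Theorems 4 and 5.** Since $\varphi(0)=1$, Lemma 11 applies for small $b$. This proves Theorem 4. Under SPLIT, it applies for every $b$. Letting $b\to\infty$ and $h\to0$ gives $N_1\to0$ in probability, and $\mathbb E|N_1|^m\to0$ if $m>0$. This proves Theorem 5. ∎

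**Proof of Corollary 9.** Use these splits, and subtract a constant from $Y_2$ so that $E_2$ is centred. If $p$ is the density of $P$, continuity of translation in $L_1$ gives
$$\|p*k-p\|_{L_1}\le\mathbb E\|p(\cdot-N_1)-p\|_{L_1}\to0.$$
This proves part 1. Given $Y_1$, the variable $E_2$ still has distribution $Q_2$. Part 2 follows by expanding the square. Part 3 follows because $Q_2$ has a density, so that $|v\cdot E_2|$ has a continuous distribution for each fixed $v\ne0$. ∎

## Appendix D. Lower Bounds on the Validation Variance

We need an extremal property of the Laplace distribution. Its symmetric case is known from differential privacy (Koufogiannis et al., 2015).

**Lemma 12.** *Let $a_+,a_-\ge0$. Let $Q$ be a probability measure on $\mathbb R$ with finite variance $v$ such that $Q+a_+Q'\ge0$ and $Q-a_-Q'\ge0$ as distributions. Then $v\ge a_+^2+a_-^2$.*

**Proof.** Suppose that $a_+>0$. The nonnegative distribution $Q+a_+Q'$ is a measure, and testing against widening cutoffs shows that it has mass one. Its transform is $(1-ia_+t)\hat Q(t)$. Thus $Q$ is its convolution with the exponential distribution of mean $a_+$. In particular, $Q$ has a bounded density and $v\ge a_+^2$. The argument for $a_-$ is symmetric, so only the case $a_+,a_->0$ remains.

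In this case, the density $q$ has a bounded derivative and hence a continuous version. The function $q(z)e^{z/a_+}$ is nondecreasing and $q(z)e^{-z/a_-}$ is nonincreasing, so $q>0$. Let $c$ be the mean, $z_1=c-\sqrt v$ and $z_2=c+\sqrt v$. Define
$$T(z)=\min\big\{q(z_1)e^{(z-z_1)/a_-},\ q(z_2)e^{(z_2-z)/a_+}\big\}.$$
The monotonicity properties give $T\ge q$ on $[z_1,z_2]$ and $T\le q$ outside. Therefore
$$\int\big((z-c)^2-v\big)T(z)\,dz\le\int\big((z-c)^2-v\big)q(z)\,dz=0.$$
After normalisation, $T$ is an asymmetric Laplace density with variance $a_+^2+a_-^2$. Its second moment about $c$ is at most $v$, which proves the lemma. ∎

**Proof of Theorem 8, part 1.** Independence of $E_1$ and $E_2$ forces $\operatorname{Cov}(N_1,N_2)=-\sigma^2$. Since $\operatorname{Var}(N_1)\le\delta$, the Cauchy–Schwarz inequality gives $\operatorname{Var}(N_2)\ge\sigma^4/\delta$. Rule (1) with $\rho^2=\delta/\sigma^2$ attains this bound. ∎

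**Proof of part 2 and of the lower bound in part 3.** We may assume that $c=\liminf_{\delta\to0}\delta^2V(\delta)$ is finite. Take a sequence of splits with
$$\delta\to0,\qquad\operatorname{Var}(N_1)\le\delta,\qquad\delta^2\operatorname{Var}(E_2)\to c.$$
By adding constants, we may centre $N_1$ and $E_2$.

Theorem 5 shows that $\varphi$ has no zeros. Theorem 4 gives $\sum_n\langle n\rangle^4P(C_n)\le S_{2,2}(P)^2<\infty$. The continuous logarithm $\lambda=\log\varphi$ is therefore four times continuously differentiable. Along a subsequence, $\delta E_2$ converges in distribution to a variable $Z$ with distribution $Q$ and $\mathbb EZ^2\le c$.

Let $k$ be the distribution of $N_1$. Equation (2) reads
$$\psi(s,\delta\tau)=\hat k(s)\,\hat Q_2(\delta\tau)\,e^{A(s,\tau)},\qquad A(s,\tau)=\lambda(s)-\lambda(s+\delta\tau). \tag{9}$$
Define two nonnegative measures of mass at most one by
$$J_\delta=\delta^{-1}\mathbb E\big[N_1^2\,\mathbf 1\{N_1\in\cdot\}\big],\qquad\Gamma_\delta=\delta^{-1}\mathbb E\big[N_1^2\,\mathbf 1\{(N_1,\delta N_2)\in\cdot\}\big].$$
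Applying $-\delta^{-1}\partial_s^2$ to (9) gives
$$\hat\Gamma_\delta(s,\tau)=\hat Q_2(\delta\tau)\,e^A\Big[\hat J_\delta(s)-\frac{2\hat k'A_s+\hat k\,(A_{ss}+A_s^2)}{\delta}\Big].$$
Locally uniformly, we have $\hat k\to1$, $\hat k'\to0$, $A=O(\delta)$, $A_s=O(\delta)$ and $A_{ss}/\delta\to-\tau\lambda'''(s)$. Hence, locally uniformly,
$$\hat\Gamma_\delta(s,\tau)=\hat Q(\tau)\big[\hat J_\delta(s)+\tau\lambda'''(s)\big]+o(1). \tag{10}$$

If $c=0$, then $\hat Q=1$, and (10) implies $|\tau\lambda'''(s)|\le2$ for all $s$ and $\tau$. Thus $\lambda'''=0$ and $E$ is Gaussian. This proves part 2.

Now assume (3), so that $\lambda'''=-i\hat M$. Along a further subsequence, $J_\delta$ converges vaguely to a measure $J$ of mass at most one. Let $f_1,f_2\ge0$ be Schwartz functions with compactly supported transforms. Since $\int f_1(x)f_2(z)\,\Gamma_\delta(dx,dz)\ge0$, Fourier inversion and (10) yield
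$$\mathbb Ef_2(Z)\int f_1\,dJ-\mathbb Ef_2'(Z)\int f_1\,dM\ge0.$$
This extends to all nonnegative $f_1,f_2\in C_c^\infty$. Indeed, their convolutions with normalised dilates of $\xi^2$ are admissible test functions and converge uniformly, together with their derivatives. Therefore $\mathbb Ef_2(Z)\,J-\mathbb Ef_2'(Z)\,M$ is a nonnegative measure.

Evaluate this measure on the two sets of a Hahn decomposition of $M$, and let $j_+$ and $j_-$ be their $J$-masses. We obtain
$$j_+Q+M_+Q'\ge0,\qquad j_-Q-M_-Q'\ge0,\qquad j_++j_-\le1.$$
The derivative of a probability measure on $\mathbb R$ cannot have a constant sign, so $M_\pm>0$ implies $j_\pm>0$. Put $a_\pm=M_\pm/j_\pm$, with $a_\pm=0$ if $M_\pm=0$. Hölder's inequality and Lemma 12 give
$$M_+^{2/3}+M_-^{2/3}\le(a_+^2+a_-^2)^{1/3}(j_++j_-)^{2/3}\le c^{1/3}.\qquad∎$$

## Appendix E. Attaining the Lower Bound

**Proof of the upper bound in Theorem 8, part 3.** Call a pair $(k,Q_2)$ of probability measures *admissible* for a function $\lambda$ if
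$$(s,t)\mapsto\hat k(s)\,\hat Q_2(t)\,e^{\lambda(s)-\lambda(s+t)}$$
is a characteristic function. For $\lambda=\log\varphi$, equation (2) shows that such a pair gives a split with $N_1\sim k$ and $E_2\sim Q_2$.

If two pairs are admissible for $\lambda_0$ and $\lambda_1$, their componentwise convolution is admissible for $\lambda_0+\lambda_1$. Adding a term $ics$ with $c\in\mathbb R$ to $\lambda$ preserves admissibility.

Let $\varepsilon=\delta^{2/3}$, and let $\nu_1$ be the restriction of $\nu$ to $\{|y|>\varepsilon\}$. Up to such a linear term, $\log\varphi$ is the sum of
$$\lambda_0(s)=-\frac{\sigma_0^2s^2}2+\int_{|y|\le\varepsilon}(e^{isy}-1-isy)\,\nu(dy),\qquad\lambda_1(s)=\int(e^{isy}-1)\,\nu_1(dy).$$
We treat these two terms separately. We use the density $\kappa$ from Appendix C.1 with $d=1$ and $r=4$, which has finite variance.

*Step 1: the Gaussian part and the small jumps have negligible cost.* Put $\eta=\delta^{5/6}$. We show that $(\kappa_{1/\varepsilon},\kappa_\eta)$ is admissible for $\lambda_0$ when $\delta$ is small.

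Let $\Lambda(u)=\varepsilon^2\lambda_0(u/\varepsilon)$ and $\Sigma=\sigma_0^2+\int y^2|\nu|(dy)$. Then $|\Lambda'(u)|\le\Sigma|u|$ and $|\Lambda^{(j)}|\le\Sigma$ for $j\ge2$. In the variables $u=\varepsilon s$ and $v=t/\eta$, the function to be checked is
$$\hat\kappa(u)\hat\kappa(v)e^{A(u,v)},\qquad A(u,v)=\varepsilon^{-2}\big[\Lambda(u)-\Lambda(u+\varepsilon\eta v)\big].$$
On bounded sets, $A$ and each of its derivatives are $O(\eta/\varepsilon)=O(\delta^{1/6})$.

Multiply $e^A-1$ by a fixed real, even, smooth cutoff that has compact support and equals one on $[-1,1]^2$. The result is the transform of a function $f$ that tends to zero in Schwartz space. This function is real because $A(-u,-v)=\overline{A(u,v)}$. By (4),
$$|f*(\kappa\otimes\kappa)|\le\Big(\iint|f(x,z)|\langle x\rangle^4\langle z\rangle^4\,dx\,dz\Big)\,\kappa\otimes\kappa\le\kappa\otimes\kappa$$
for small $\delta$. Hence $\kappa\otimes\kappa+f*(\kappa\otimes\kappa)$ is nonnegative. Its transform is $\hat\kappa(u)\hat\kappa(v)e^{A(u,v)}$, which equals one at the origin. This proves admissibility. The two variances are
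$$O(\varepsilon^2)=o(\delta)\qquad\text{and}\qquad O(\eta^{-2})=o(\delta^{-2}).$$

*Step 2: the validation noise for the large jumps.* Fix $B>0$ and $a_+,a_->0$ such that
$$\varrho=\frac{M_+}{a_+}+\frac{M_-}{a_-}<1.$$
Let $q$ be the convolution of $\kappa_B$ with the density proportional to $\min\{e^{z/a_-},e^{-z/a_+}\}$. Then
$$-q/a_+\le q'\le q/a_-,\qquad\operatorname{Var}(q)=a_+^2+a_-^2+\operatorname{Var}(\kappa)/B^2. \tag{11}$$
We take $Q_2$ to be the distribution of $Z/\delta$, where $Z\sim q$.

The norm $|f|_B=\int|f(y)|\langle By\rangle^4dy$ is submultiplicative under convolution, and (4) gives $|f*q|\le|f|_B\,q$. Choose a real Schwartz function $\chi$ with $\hat\chi=1$ on $[-B,B]$, so that $\chi*q=q$. Put $f_h=\chi(\cdot-h)-\chi$. There is a constant $C$, independent of $h$ and $\delta$, such that
$$|f_h|_B\le C(|h|+h^4),\qquad|f_h+h\chi'|_B\le C(h^2+h^4). \tag{12}$$
This follows from Taylor's formula for $|h|\le1$ and from the triangle inequality otherwise.

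For $|\tau|\le B$, we have
$$\lambda_1(s)-\lambda_1(s+\delta\tau)=-\int e^{isy}\hat f_{\delta y}(\tau)\,\nu_1(dy).$$
Expanding the exponential shows that $\hat q(\tau)e^{\lambda_1(s)-\lambda_1(s+\delta\tau)}$ is the transform of the signed measure $G=\sum_{l\ge0}G_l$. Here $G_0=\Delta_0\otimes q$ and
$$G_l=\frac{(-1)^l}{l!}\int\Delta_{y_1+\dots+y_l}\otimes(f_{\delta y_1}*\dots*f_{\delta y_l}*q)\;\nu_1(dy_1)\cdots\nu_1(dy_l).$$
Let $D(dy)=C(\delta|y|+\delta^4y^4)|\nu_1|(dy)$. By (12), $|G_l|\le(D^{*l}/l!)\otimes q$, so the series converges in total variation.

We need a sharper bound for $l=1$. Write $-f_h*q=hq'-(f_h+h\chi')*q$. Then (11) and (12) give $G_1\ge-L\otimes q$, where
$$L=\frac\delta{a_+}(y\nu_1)^++\frac\delta{a_-}(y\nu_1)^-+C(\delta^2y^2+\delta^4y^4)|\nu_1|.$$
Altogether,
$$G\ge(\Delta_0-H)\otimes q,\qquad H=L+\sum_{l\ge2}\frac{D^{*l}}{l!}. \tag{13}$$

*Step 3: a geometric sum makes $G$ nonnegative.* Since $\int|y|\,|\nu_1|(dy)\le\Sigma/\varepsilon$, the masses of $D$, $L$ and $H$ are $O(\delta^{1/3})$. For small $\delta$, we can therefore set $k=\operatorname{Geo}(H)$. By (13) and (5),
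$$(k\otimes\Delta_0)*G\ge(k-H*k)\otimes q\ge0.$$
This measure has mass one. Substituting $\tau=t/\delta$ in its transform shows that $(k,Q_2)$ is admissible for $\lambda_1$.

It remains to bound the variance of $k$. For every finite nonnegative measure $F$ and every $l\ge1$,
$$\int x^2\,dF^{*l}\le l^2F(\mathbb R)^{l-1}\int x^2\,dF. \tag{14}$$
The moment condition in (3) gives
$$\int y^2\,dD=O(\delta),\qquad\int y^2\,dL\le\varrho\delta+O(\delta^2).$$
Applying (14) to $D$ yields $\int x^2dH\le\varrho\delta+o(\delta)$. Applying it to $H$ then yields $\int x^2dk\le\varrho\delta+o(\delta)$.

*Step 4: conclusion.* Convolving the pairs from Steps 1 and 3 gives a split with $\operatorname{Var}(N_1)\le\varrho\delta+o(\delta)$. This is at most $\delta$ when $\delta$ is small. Hence
$$\limsup_{\delta\to0}\delta^2V(\delta)\le a_+^2+a_-^2+\operatorname{Var}(\kappa)/B^2.$$
Let $B\to\infty$, and let $a_\pm$ decrease to $M_\pm^{1/3}(M_+^{2/3}+M_-^{2/3})$. The condition $\varrho<1$ holds along the way, and the right-hand side tends to $(M_+^{2/3}+M_-^{2/3})^3$. ∎
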